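\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\sign{\textup{sign}}
\def\diag{\textup{diag}}
\def\R{\mathbb{R}}

\title{A Short Proof of the Sparsity Bound for Penalized Fisher's LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $\ell_1$ penalty is often added to Fisher's discriminant criterion so that the classifier uses few features. Gaynanova, Booth and Wells showed that this can fail: for two groups and a diagonal covariance estimate, the solution either vanishes or has at least $\max(m_\lambda,m)$ non-zero components, where $m$ does not depend on the tuning parameter $\lambda$. We prove both bounds in a few lines, by comparing the solution with one other vector. The argument requires no optimality conditions and no information about which features are selected. We also correct a misprinted exponent in the definition of $m$. As separate results, we extend the comparison to any number of groups and any positive definite covariance estimate, and find the best possible replacement for $m$ in the original setting.
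\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher's linear discriminant analysis (FLDA) separates groups by projecting the data onto a direction in which the between-group variance is large relative to the within-group variance. When the number of features $p$ far exceeds the sample size, the classical rule can be as poor as random guessing \citep{BL04}, and a direction that involves every feature is hard to interpret. \citet{WT11} address both difficulties by combining a diagonal covariance estimate with an $\ell_1$ penalty.

Experience with the LASSO \citep{T96} suggests that a growing penalty should remove features gradually. \citet{GBW13} found instead that the number of selected features can fall from several hundred directly to zero. Their main theoretical result, Corollary~1, accounts for this in the two-group diagonal case through two lower bounds on the size of a non-zero solution. The first, $m_\lambda$, varies with the tuning parameter. The second, $m$, holds along the whole solution path, and is the one that excludes very sparse solutions for all $\lambda$ at once. \citet[Corollary~1]{GBW17} extend the first bound to generalized eigenvalue problems with a short proof, but do not treat the second. We know of no proof of the complete result other than the original one.

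That proof has several stages. The update formula of an iterative algorithm is used to show that the selected features are those with the largest t-statistics. The candidate vectors are then divided into classes by support size, and the optimal value in each class is bounded from above and below. Finally, an inequality between the bounds for two classes is solved for $\lambda$, and the resulting range is compared with the range in which the smaller class can improve on zero.

Our aim is to remove these stages. We keep two norm estimates and a trial vector, all of which occur in the proof of Lemma~1 of \citet{GBW13}. The new step is to bound the objective at the solution and at the trial vector by multiples of \emph{the same factor}, which carries all the dependence on $\lambda$. Positivity of this factor is the first bound, and cancelling it gives the second. The support never has to be identified, and no inequality has to be solved for $\lambda$. In effect we compare ratios of variance to penalty, and the link between such ratios and penalized differences is familiar from fractional programming \citep{D67}.

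Section~\ref{sec:FLDA} sets up the problem. Section~\ref{sec:bound} states the lower bound and then two complementary results, and Section~\ref{sec:discussion} contains closing comments. The complete proof of the lower bound is Appendix~A. The complementary results, on which it does not depend, are proved in Appendix~B.

\section{The penalized FLDA problem}\label{sec:FLDA}

\subsection{General formulation}

Consider data on $p$ features from $g$ groups. Write $B$ for the between-group sample covariance matrix, which is positive semidefinite, $\tilde W$ for a positive definite estimate of the within-group covariance matrix, and $s_j>0$ for the within-group standard deviation of feature $j$. For $\lambda>0$, the penalized discriminant vector is
\begin{equation}\label{eq:v}
v_\lambda\in\arg\max_{v\in\R^p}\Big\{v^TBv-\lambda\sum_{j=1}^p|s_jv_j|\Big\}\quad\mbox{subject to}\quad v^T\tilde Wv\le1.
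\end{equation}
If zero is a maximizer we take $v_\lambda=0$; otherwise $v_\lambda$ is any global maximizer. Thus a non-zero solution has a positive objective value.

\textit{Remark:} \citet{GBW13} break ties in the same way in the proof of their Proposition~3, and its statement requires this. For $p=1$ and $B=\tilde W=s_1=\lambda=1$ it asserts that $v_\lambda=0$, while the maximizers are $0$ and $\pm1$.

\subsection{Two groups and diagonal $\tilde W$}\label{sec:two}

Let $g=2$ and $\tilde W=\diag(s_j^2)$, and let $t_j=(\bar X_{1j}-\bar X_{2j})/s_j$ be the standardized difference of the group means. If $t_j=0$, then replacing a non-zero $v_j$ by zero preserves feasibility and increases the objective. We therefore discard such features and label the rest so that $|t_1|\ge\dots\ge|t_p|>0$.

Put $l=t/\|t\|_2$ and $z_j=s_jv_j$. Since $B$ is a positive multiple of $(\bar X_1-\bar X_2)(\bar X_1-\bar X_2)^T$, problem~\eqref{eq:v} becomes, for some $\gamma>0$,
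\begin{equation}\label{eq:z}
\mbox{maximize}\quad f(z)=\gamma(l^Tz)^2-\lambda\|z\|_1\quad\mbox{subject to}\quad\|z\|_2\le1.
\end{equation}
Its solution $z_\lambda$ has the same support as $v_\lambda$. We write $\|z\|_0$ for the number of non-zero components of $z$, and $l^j=(l_1,\dots,l_j,0,\dots,0)^T$, with $l^0=0$.

\section{Sparsity level of the penalized FLDA solution}\label{sec:bound}

\subsection{Lower bound on the number of selected features}\label{sec:main}

Both parts of the bound are statements about a single number $c$.

\begin{proposition}\label{p:main}
Suppose that the solution $z_\lambda$ of \eqref{eq:z} has $k\ge1$ non-zero components, and let $c=|l_1|\,\|l^k\|_2$. Then
$$
\textup{(a)}\quad c>\frac{\lambda}{\gamma},\qquad\qquad
\textup{(b)}\quad c>\frac{\|l^r\|_2^3}{\|l^r\|_1}\quad\mbox{whenever }k<r\le p.
$$
\end{proposition}

With $j$ and $r$ ranging over $1,\dots,p$, and with $\min\emptyset=\infty$, define
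\begin{align}
m_\lambda&=\min\big\{j:\ |l_1|\,\|l^j\|_2>\lambda/\gamma\big\},\label{eq:ml}\\
m&=\max\big\{j:\ |l_1|\,\|l^{j-1}\|_2\le\|l^r\|_2^3/\|l^r\|_1\mbox{ for some }r\ge j\big\}.\label{eq:m}
\end{align}

\begin{corollary}[Gaynanova, Booth and Wells]\label{c:main}
Let $g=2$ and $\tilde W=\diag(s_j^2)$. For every $\lambda>0$, either $v_\lambda=0$ or $\|v_\lambda\|_0\ge\max(m_\lambda,m)$.
\end{corollary}

\textit{Remark:} Proposition~4 of \citet{GBW13} prints the numerator in \eqref{eq:m} as $\|l^r\|^{3/2}$. It should be read as $(\|l^r\|_2^2)^{3/2}$: their Section~3.4 restates the condition as $\|l^{j-1}\|_2\|l^r\|_1|l_1|\le\|l^r\|_2\|l^r\|_2^2$, which is exactly the condition in \eqref{eq:m}.

The literal reading makes the statement false. Take $p=8$, $l=(3,1,\dots,1)^T/4$, $\gamma=16$ and $\lambda=8.8$. For feasible $z$ let $a=|z_1|\le1$ and $b=\sum_{i\ge2}|z_i|\le\sqrt7<2.8$. Then
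$$
f(z)\le(3a+b)^2-8.8(a+b)=a(9a-8.8)+b(6a+b-8.8)\le0.2,
$$
and $f(z)=0.2$ exactly when $a=1$ and $b=0$. Every maximizer thus has one non-zero component. Yet for $j=r=2$ the literal condition is $9/16\le(10/16)^{3/4}$, which holds and would give $m\ge2$.

\subsection{Several groups and nondiagonal $\tilde W$}\label{sec:general}

The comparison behind Proposition~\ref{p:main} does not locate the support, so it also applies when t-statistics no longer determine the selected features. In the general problem~\eqref{eq:v}, let $q(v)=v^TBv$ and $P(v)=\sum_j|s_jv_j|$, and define
$$
\beta=\max_j\frac{\sqrt{B_{jj}}}{s_j},\qquad
\gamma_k=\max_{v^T\tilde Wv\le1,\ \|v\|_0\le k}q(v),\qquad
\lambda_0=\sup_{0<v^T\tilde Wv\le1}\frac{q(v)}{P(v)}.
$$
By definition, $v_\lambda\ne0$ if and only if $\lambda<\lambda_0$.

\begin{proposition}\label{p:general}
For any $g$ and any positive definite $\tilde W$, if $v_\lambda$ has $k\ge1$ non-zero components, then $\beta\sqrt{\gamma_k}\ge\lambda_0$.
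\end{proposition}

\textit{Remark:} Since $\gamma_k$ is nondecreasing, this is a lower bound on $k$ that does not involve $\lambda$. In the setting of Section~\ref{sec:two}, the left side equals $\gamma|l_1|\,\|l^k\|_2$.

\subsection{The exact minimum for two groups}\label{sec:exact}

We return to problem~\eqref{eq:z} and ask how far $m$ can be improved. For $\tau\ge0$ let $S_\tau$ be the vector with components $\sign(l_i)(|l_i|-\tau)_+$, and put
$$
\phi(\tau)=4\gamma\tau\|S_\tau\|_2.
$$
This function is continuous, positive on $(0,|l_1|)$ and zero elsewhere. Let $\tau_0$ be its smallest maximizer.

\begin{proposition}\label{p:exact}
In problem~\eqref{eq:z}, $\lambda_0=\phi(\tau_0)$. For $0<\lambda<\lambda_0$, the solution is $z_\lambda=\pm S_\tau/\|S_\tau\|_2$ for some $\tau\in(0,\tau_0)$. Moreover,
$$
\min_{0<\lambda<\lambda_0}\|z_\lambda\|_0=m_*,\qquad\mbox{where }m_*=\#\{i:|l_i|\ge\tau_0\}.
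$$
\end{proposition}

In particular, the selected features are those with the largest $|t_i|$. This recovers Proposition~2 of \citet{GBW13}, and with it the description of the support in their Propositions~3 and~4.

As an illustration, let $l=U/\|U\|_2$, where the $U_i$ are independent and uniform on $[0,1]$. By the Glivenko--Cantelli theorem, almost surely as $p\to\infty$,
$$
\sqrt p\,\phi(u/\|U\|_2)\to4\sqrt3\,\gamma\,u(1-u)^{3/2}\quad\mbox{uniformly in }u\in[0,1].
$$
The limit has its only maximum at $u=2/5$. Hence $m_*/p\to3/5$, and $\sqrt p\,\lambda_0$ converges to about $1.29\gamma$. For $p=500$ and $\gamma=1$, these limits suggest a drop from about 300 features to none near $\lambda=0.058$. In a simulation with these parameters, \citet[Section~4]{GBW17} report a drop from about 300 features near $\lambda=0.06$.

\section{Discussion}\label{sec:discussion}

The proof gives a plain reason why penalized FLDA misses very sparse vectors. A vector with few non-zero components has a limited between-group variance, and also a limited variance per unit of penalty. Suppose that a denser vector has more variance, and at least as much variance per unit of penalty. Then it is preferred whenever the sparse vector is preferred to zero, so no tuning parameter selects the sparse one.

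All our statements concern global maximizers, which an iterative algorithm need not find. The exact minimum in Proposition~\ref{p:exact} relies on $B$ having rank one and $\tilde W$ being diagonal, and we have not determined it in the general case.

\appendix

\section*{Appendix A: Proof of the lower bound}

\begin{proof}[Proof of Proposition~\ref{p:main}]
Write $z=z_\lambda$. We have
$$
|l^Tz|\le|l_1|\,\|z\|_1\qquad\mbox{and}\qquad|l^Tz|\le\|l^k\|_2.
$$
The second is the Cauchy--Schwarz inequality on the support of $z$, as any $k$ components of $l$ have Euclidean norm at most $\|l^k\|_2$. Multiplying the two gives $\|z\|_1\ge(l^Tz)^2/c$, so
$$
0<f(z)\le(\gamma-\lambda/c)\,(l^Tz)^2.
$$
Hence $\gamma-\lambda/c>0$, which is (a). If (b) fails for some $r>k$, then the unit vector $w=l^r/\|l^r\|_2$ satisfies $\|w\|_1\le\|l^r\|_2^2/c$ and $l^Tw=\|l^r\|_2>\|l^k\|_2\ge|l^Tz|$. Therefore
$$
f(w)\ge(\gamma-\lambda/c)\,\|l^r\|_2^2>(\gamma-\lambda/c)\,(l^Tz)^2\ge f(z),
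$$
contradicting the optimality of $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Let $k=\|v_\lambda\|_0\ge1$. Part (a) and \eqref{eq:ml} give $k\ge m_\lambda$. If $k<m$, then \eqref{eq:m} supplies $r\ge m>k$ with $c\le|l_1|\,\|l^{m-1}\|_2\le\|l^r\|_2^3/\|l^r\|_1$, contradicting (b).
\end{proof}

\section*{Appendix B: Proofs of Propositions~\ref{p:general} and~\ref{p:exact}}

\begin{proof}[Proof of Proposition~\ref{p:general}]
Write $v=v_\lambda$, $F=q-\lambda P$ and $d=\beta\sqrt{q(v)}>0$. Since $|B_{ij}|\le\sqrt{B_{ii}B_{jj}}$, we have $\sqrt{q(w)}\le\beta P(w)$ for all $w$. Consequently
\begin{equation}\label{eq:imp}
q(w)\le q(v)\quad\mbox{implies}\quad q(w)\le dP(w).
\end{equation}
Taking $w=v$ gives $0<F(v)\le(1-\lambda/d)q(v)$. A feasible $w$ with $q(w)>dP(w)$ would have $q(w)>q(v)$ by \eqref{eq:imp}, and then
$$
F(w)\ge(1-\lambda/d)q(w)>(1-\lambda/d)q(v)\ge F(v).
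$$
No such $w$ exists, so $\lambda_0\le d\le\beta\sqrt{\gamma_k}$.
\end{proof}

The next proof linearizes the quadratic term and then soft-thresholds, as \citet{WT11} do in their algorithm. Maximizing out the sparse vector to leave a low-dimensional problem is a device also used for sparse principal components by \citet{JNRS10}.

\begin{proof}[Proof of Proposition~\ref{p:exact}]
1. \textit{Reduction to one variable.} For $\tau>0$ define
$$
h(z,\tau)=f(z)-\gamma\Big(l^Tz-\frac{\lambda}{2\gamma\tau}\Big)^2
=\frac{\lambda}{\tau}\big(l^Tz-\tau\|z\|_1\big)-\frac{\lambda^2}{4\gamma\tau^2}.
$$
On the unit ball, $l^Tz-\tau\|z\|_1\le\sum_i(|l_i|-\tau)_+|z_i|\le\|S_\tau\|_2$. If $S_\tau=0$, the bound is attained at $z=0$. Otherwise it is attained at $z=S_\tau/\|S_\tau\|_2$ and nowhere else. Thus
$$
H(\tau):=\max_{\|z\|_2\le1}h(z,\tau)=\frac{\lambda}{4\gamma\tau^2}\big(\phi(\tau)-\lambda\big),
$$
and $H(\tau)\le f(z_\lambda)$ because $h\le f$. In particular, $\lambda<\phi(\tau_0)$ implies $z_\lambda\ne0$.

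Conversely, suppose $z_\lambda\ne0$. As $f(z_\lambda)>0$, we may change the sign of $z_\lambda$ so that $l^Tz_\lambda>0$. For $\tau_\lambda=\lambda/(2\gamma\,l^Tz_\lambda)$,
$$
0<f(z_\lambda)=h(z_\lambda,\tau_\lambda)\le H(\tau_\lambda)\le f(z_\lambda).
$$
Hence $\tau_\lambda$ maximizes $H$, $\phi(\tau_\lambda)>\lambda$, and $z_\lambda=S_{\tau_\lambda}/\|S_{\tau_\lambda}\|_2$. It also follows that $\lambda_0=\phi(\tau_0)$.

2. \textit{Lower bound.} Let $\lambda<\lambda_0$. For $\tau>\tau_0$ we have $H(\tau)\le(\tau_0/\tau)^2H(\tau_0)<H(\tau_0)$. Also $\phi$ is differentiable on $(0,|l_1|)$, since $\sum_i(|l_i|-\tau)_+^2$ is differentiable and positive there. So $\phi'(\tau_0)=0$ and $H'(\tau_0)=-2H(\tau_0)/\tau_0<0$. Therefore $\tau_\lambda<\tau_0$, and $\|z_\lambda\|_0=\#\{i:|l_i|>\tau_\lambda\}\ge m_*$.

3. \textit{Attainment.} Choose $\tau_1\in(0,\tau_0)$ such that no $|l_i|$ lies in $(\tau_1,\tau_0)$. Because $\tau_0$ is the smallest maximizer of $\phi$, there is a $\lambda$ with $\max_{[0,\tau_1]}\phi<\lambda<\lambda_0$. For this $\lambda$, the inequality $\phi(\tau_\lambda)>\lambda$ and step~2 force $\tau_1<\tau_\lambda<\tau_0$. Hence $\|z_\lambda\|_0=m_*$.
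\end{proof}

\end{document}
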